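# An Eckart–Young Theorem for Matrix Joint Block Diagonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a set $\mathcal D=\{D_i\}_{i=1}^m$ of real $q\times q$ matrices, its joint block diagonalizations are encoded in the null space of the map $\mathbf L(\mathcal D):X\mapsto\{D_iX-X^\top D_i\}$. For noisy data one uses the singular vectors of the small singular values instead. We ask whether this numerical null space comes from the exact null space of a nearby matrix set. Let $\sigma_k$ be the $k$th smallest singular value of $\mathbf L(\mathcal D)$, and $d_k$ the distance from $\mathcal D$ to the sets whose null space has dimension at least $k$. We prove that
$$\sigma_k/2\le d_k\le 23\kappa^3q^3\sigma_k\quad\text{for every }k,$$
where $\kappa$ is the condition number of a congruence that balances $\mathcal D$. No singular value gap or uniqueness is assumed. For covariance matrices, $\kappa$ has a simple explicit bound. Without control of $\kappa$, the optimal exponent $\alpha$ in a bound $d_k^{\alpha}\le C\sigma_k$ grows linearly with $q$ for $k=2$, and can be exponential in $q$ for $k=4$.

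## 1 Introduction

Joint block diagonalization seeks a nonsingular matrix $Z$ with $D_i=Z\Phi_iZ^\top$, where all $\Phi_i$ share a block diagonal pattern. When the pattern is unknown, algebraic methods recover it from the solutions of the linear system $D_iX=X^\top D_i$ [2, 4]. Noise generally destroys all solutions except the scalar matrices. Y. Cai and P. Li [2] therefore work with a space $\mathscr N_\delta$ of approximate solutions. They also interpret two singular values of the system, the moduli of irreducibility and nonequivalence, as measures of the distance to degenerate problems.

Both steps suggest that small singular values are explained by exact structure in nearby data. We study when this is true.

### 1.1 Problem Statement

Throughout, $q\ge2$ and $\|\mathcal D\|=(\sum_i\|D_i\|_F^2)^{1/2}$.

**Definition 1.** For $\mathcal D=\{D_i\}_{i=1}^m\subset\mathbb R^{q\times q}$ and $X\in\mathbb R^{q\times q}$, let
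$$\mathbf L(\mathcal D)X=\{D_iX-X^\top D_i\}_{i=1}^m .$$
Its null space is $\mathscr N(\mathcal D)$, and its singular values are $0=\sigma_1\le\dots\le\sigma_{q^2}$. The span of the right singular vectors with $\sigma_j\le\delta$ is $\mathscr N_\delta(\mathcal D)$. Put
$$d_k=\min\{\|\widehat{\mathcal D}-\mathcal D\|:\ \widehat{\mathcal D}\text{ real},\ \dim\mathscr N(\widehat{\mathcal D})\ge k\}.$$

Since
$$\|\mathbf L(\mathcal E)X\|\le2\|\mathcal E\|\,\|X\|_2, \tag{1}$$
we always have $\sigma_k\le2d_k$. By the Eckart–Young theorem, a perturbation of $\mathbf L(\mathcal D)$ of spectral norm $\sigma_k$ creates $k$ null vectors. The perturbed map, however, need not come from any matrix set.

**The Structured Eckart–Young Problem.** Is $d_k$ bounded by a moderate multiple of $\sigma_k$? Is there one set $\widehat{\mathcal D}$ near $\mathcal D$ whose null space nearly contains all of $\mathscr N_\delta(\mathcal D)$?

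The answer involves a normalization familiar from operator scaling [8].

**Definition 2.** A set $\{B_i\}$ is *balanced* if $\sum_i(B_i^\top B_i+B_iB_i^\top)$ is a multiple of $I$. A real nonsingular $S$ *balances* $\mathcal D$ if $\{S^\top D_iS\}$ is balanced.

The members of a balanced set need not be symmetric, definite or nonsingular.

### 1.2 ISA: A Case Study

In independent subspace analysis (ISA) with piecewise stationary sources, $D_i$ is the sample covariance matrix of the $i$th time window. Candidate independent subspaces are read off from $\mathscr N_\delta(\mathcal D)$. One would like to know that some nearby model has all of these candidates as exact structure.

Suppose the mean $\bar D=\frac1m\sum_iD_i$ is positive definite. Theorem 2.2 below then gives a balancing matrix with condition number
$$\kappa\le\max_i\|D_i\|_2/\lambda_{\min}(\bar D).$$
Thus $k$ singular values below $\delta$ certify a set of symmetric matrices, within $23\kappa^3q^3\delta$ of the data, with $k$ independent exact solutions. The certificate uses only the observed matrices.

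### 1.3 A Short Review and Our Contribution

The space $\mathscr N(\mathcal D)$ was studied by Cai and Liu [4]. Cai and R.-C. Li [3] introduced the two moduli under other names, and bounded the backward error of a given approximate diagonalizer. Theorem 2.7 of [2] turns a suitable element of $\mathscr N_\delta$ into an approximate splitting in two blocks, with a constant that depends on the conditioning of that splitting. Theorem 2.8 of [2] starts from an exact, uniquely solvable problem and needs noise that is small relative to both moduli. None of these results bounds $d_k$ in terms of $\sigma_k$.

More is known for commutators $D_iX-XD_i$. Maehara and Murota [15] round one approximate solution to an approximate orthogonal block diagonalization. The quantum Cheeger inequality of Hastings [10] is the analogue of the case $k=2$, and the higher-order Cheeger inequalities [14] treat general $k$ for graphs. The approximate Schur lemma of Xu, Renou and Klep [18] gives constants that depend on how standard generators are expressed as polynomials in the data. Kitaev [13] obtains an algebra from approximately invariant matrices with dimension-free constants, but assumes an almost idempotent map, and hence a spectral gap.

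Without a gap, repeated splitting is costly, because the error of each split is amplified by the next. Splitting also misses the solutions that come from equivalent blocks. We instead move the data along a convex gradient flow under which no commutator residual increases. The convex function is the nuclear norm of a commutator map, an instance of the symmetry-promoting penalty of Otto, Zolman, Kutz and Brunton [17]. For a single Hermitian matrix it is the convex clustering penalty [11] of the eigenvalues.

Our results are summarized below. To our knowledge, all three are new.

| Class of sets | Optimal exponent $\alpha$ in $d_k^\alpha\le C\sigma_k$ |
|---|---|
| bounded $\kappa$, any $k$ | $1$, with $C=23\kappa^3q^3$ |
| all sets of norm one, $k=2$ | at most $4q+5$, and at least $q/2$ for even $q$ |
| all sets of norm one, $k=4$ | at least $2^n$ for $q=42n+48$ |

Section 2 states the results, Section 3 gives the examples behind the lower bounds, and Section 4 concludes. The theorems are proved in the Appendix.

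**Notation.** For a matrix, $\|\cdot\|$ is the Frobenius norm, and distances refer to it. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$, and $\operatorname{cond}(S)=\|S\|_2\|S^{-1}\|_2$. We write $[A,B]=AB-BA$ and $X^\pm=(X\pm X^\top)/2$. Matrix units are $e_{jk}$, and $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. A *Hermitian set* is an indexed set of Hermitian matrices.

## 2 Main Results

We treat sets that can be balanced in Section 2.1, and arbitrary sets in Section 2.2.

### 2.1 The Balanced Case

**Theorem 2.1.** Let $S$ balance $\mathcal D$, and put $\kappa=\operatorname{cond}(S)$ and $\beta=23\kappa^3q^3$.

**(I)** For every $\eta>0$ there is a real set $\widehat{\mathcal D}$ with $\|\widehat{\mathcal D}-\mathcal D\|\le\eta$ such that
$$\operatorname{dist}\big(X,\mathscr N(\widehat{\mathcal D})\big)\le\frac{\beta}{\eta}\,\|\mathbf L(\mathcal D)X\|\qquad\text{for all }X\in\mathbb R^{q\times q}. \tag{2}$$
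If $D_i$ is symmetric, so is $\widehat D_i$.

**(II)** For $1\le k\le q^2$, we have $\sigma_k/2\le d_k\le\beta\sigma_k$.

**Remark 1.** By (2), every exact solution for $\mathcal D$ remains exact for $\widehat{\mathcal D}$. Moreover, for all $\delta<\eta/\beta$ at once, the sines of the canonical angles between $\mathscr N_\delta(\mathcal D)$ and $\mathscr N(\widehat{\mathcal D})$ are at most $\beta\delta/\eta$. The constant does not depend on $m$ or $k$. Example 1 shows that it must grow at least linearly in $q$.

The next theorem bounds $\kappa$. Let
$$\mu=\min_{z\in\mathbb R^q,\ \|z\|=1}\Big(\sum_i(z^\top D_iz)^2\Big)^{1/2},\qquad \nu=\Big\|\tfrac12\sum_i(D_i^\top D_i+D_iD_i^\top)\Big\|_2^{1/2}.$$

**Theorem 2.2.** If $\mu>0$, then some $S$ with $\operatorname{cond}(S)\le\nu/\mu$ balances $\mathcal D$.

**Remark 2.** Theorems 2.5 and 2.7 of [2] use the same minimum over complex vectors. Its positivity implies $\mu>0$, so Theorem 2.1 applies in that setting.

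**Remark 3.** Let $\mathcal D$ be block diagonal with $\ell$ blocks, and suppose the $\ell$ block identities span $\mathscr N(\mathcal D)$. Then $\mathbf L(\mathcal D)$ is the orthogonal direct sum of the matrices $G_{jj}$ and $G_{jk}$ of [2], so the smaller of the two moduli equals $\sigma_{\ell+1}$. By Theorem 2.1, this number lies between $d_{\ell+1}/\beta$ and $2d_{\ell+1}$.

The set $\widehat{\mathcal D}$ also makes every sufficiently accurate block diagonalization of $\mathcal D$ exact. Given a diagonalizer $Z$ with block sizes $\tau=(p_1,\dots,p_\ell)$, call
$$P_j=Z^{-\top}\operatorname{diag}(0,\dots,I_{p_j},\dots,0)Z^\top$$
its *block projectors*. They determine $Z$ up to a block diagonal factor.

**Theorem 2.3.** Let $\widehat{\mathcal D}$ be as in Theorem 2.1. Suppose $\|\mathcal D-\{Z\Phi_iZ^\top\}\|\le\epsilon$, where $Z$ is nonsingular and the $\Phi_i$ are block diagonal with sizes $\tau$. If
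$$\theta:=4\ell\operatorname{cond}(Z)^3\beta\epsilon/\eta<1,$$
then $\widehat{\mathcal D}$ has an exact diagonalizer with block sizes $\tau$ whose block projectors satisfy $\|\widehat P_j-P_j\|_2\le\theta$.

Here $\widehat{\mathcal D}$ does not depend on $Z$ or $\tau$.

### 2.2 The General Case

For $k=2$, a Hölder bound holds without any hypothesis.

**Theorem 2.4.** If $\|\mathcal D\|=1$, then $d_2\le400\,\sigma_2^{1/(4q+5)}$.

The exponent has the right order in $q$, and nothing comparable holds for $k=4$.

**Theorem 2.5.** For each $n\ge1$ there are a constant $c_n>0$ and two bounded families $\mathcal D_s$, $0<s\le1$, with $\sum_i(D_i^\top D_i+D_iD_i^\top)\succeq I$ and the following properties.

**(I)** The first consists of four symmetric matrices of order $q=2n$, and
$$\sigma_2\le\sqrt2\,s^n,\qquad d_2\ge c_ns .$$

**(II)** The second consists of three matrices of order $q=42n+48$, and
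$$\sigma_4\le s^{2^n},\qquad d_4\ge c_ns .$$

**Remark 4.** A set with a nontrivial diagonalizer has $\dim\mathscr N\ge2$. In (I), the modulus of irreducibility is therefore $O(s^{q/2})$, while the distance to block diagonalizable sets is at least $c_ns$. So the modulus does not measure that distance in general, even if the full column rank assumption of [2] holds uniformly.

## 3 Examples

**Example 1 (dependence on the dimension).** Let $\mathcal D$ consist of $D_1=I$, all $e_{jj}$, and all $e_{j,j+1}+e_{j+1,j}$. Then $\mu\ge1$ and $\nu\le2$, so we may take $\kappa\le2$. The traceless diagonal matrix with entries $\cos(\pi(j-\frac12)/q)$ gives $\sigma_2\le\sqrt2\pi/q$. We claim that $d_2>0.01$.

Otherwise some $\widehat{\mathcal D}$ within $0.01$ has a nonscalar solution $X$. This $X$ is self-adjoint for the inner product given by $\widehat D_1^+$. Hence it has a spectral projector $P\ne0,I$ with $\|P\|_2\le1.5$. Being a polynomial in $X$, the matrix $P$ lies in $\mathscr N(\widehat{\mathcal D})$, so $\|\mathbf L(\mathcal D)P\|\le0.03$ by (1).

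The members $e_{jj}$ show that the off-diagonal part of $P$ has norm at most $0.03$. Since $P^2=P$, each diagonal entry is within $0.002$ of $0$ or $1$. The members $e_{j,j+1}+e_{j+1,j}$ show that consecutive diagonal entries differ by at most $0.03$. Thus $\|P\|_2<1$ or $\|I-P\|_2<1$, which is impossible.

**Example 2 (a decaying chain).** Use $n\times n$ arrays of $2\times2$ blocks, and let
$$D_1=\operatorname{diag}(J,\dots,J),\quad D_2=\operatorname{diag}(J,2J,\dots,nJ),\quad D_4=\operatorname{diag}(0,\dots,0,se_{11}).$$
Let $D_3$ be symmetric and block tridiagonal, with all superdiagonal blocks equal to $\left[\begin{smallmatrix}0&s\\1&0\end{smallmatrix}\right]$ and diagonal blocks $0,\dots,0,e_{22}$. This is the family in Theorem 2.5(I).

**Example 3 (repeated squaring).** Put $s_0=s$ and $s_{j+1}=-s_j^2$. Consider the following linear equations in the $3n+6$ unknowns $a_1,a_2,a_3,b_1,b_2,w_0$ and $u_j,v_j,w_{j+1}$, where $0\le j<n$:
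$$\begin{gathered}
b_1=a_2-a_3,\qquad b_2=a_2-a_1,\qquad w_0=a_1+s_0a_3,\\
u_j=w_j+s_jb_1,\qquad u_j=a_1+s_ja_2,\qquad v_j=w_j+b_2,\\
w_{j+1}=u_j-s_jv_j,\qquad w_{j+1}=a_1+s_{j+1}a_3,\\
w_n=a_1+0\cdot a_2 .
\end{gathered}\tag{3}$$
These $5n+4$ equations describe a von Staudt construction of repeated squares. The device is known from the realization theory of point configurations [7, 16].

Take a direct sum with one copy of $\mathbb R^2$ for each unknown and one copy of $\mathbb R^3$ for each equation. Its dimension is $21n+24$. Let $\Lambda$ act on the summands as distinct positive scalars.

Define a block matrix $A$ as follows. For each unknown $x$, put $A_{xx}=e_{12}$. For each equation $f$, written as $z=\xi x+\xi'y$, put
$$A_{xf}=\begin{bmatrix}1&0&0\\0&0&1\end{bmatrix},\quad A_{yf}=\begin{bmatrix}0&1&0\\0&0&1\end{bmatrix},\quad A_{zf}=\begin{bmatrix}\xi&\xi'&0\\0&0&1\end{bmatrix}.$$
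All other blocks vanish. The family in Theorem 2.5(II) is
$$D_1=\begin{bmatrix}0&0\\I&0\end{bmatrix},\quad D_2=\begin{bmatrix}0&0\\\Lambda&0\end{bmatrix},\quad D_3=\begin{bmatrix}0&0\\A&0\end{bmatrix}.$$

## 4 Conclusion

For a well balanced matrix set, every singular value of $\mathbf L(\mathcal D)$ is a distance to exact structure, up to a polynomial factor. One perturbation accounts for all approximate solutions together. This justifies the use of $\mathscr N_\delta$ and the interpretation of the moduli for ISA data. For arbitrary sets, the singular values can be far smaller than the distances.

We have not determined the optimal power of $q$ in Theorem 2.1(II), which lies between $1$ and $3$. The exact Hölder exponent for $k=2$ and its order of growth for $k=3$ also remain open.

# Appendix

## 5 Preliminary

The first lemma is standard [1, Chapter III].

**Lemma 5.1.** Let $\varphi$ be a convex, $L$-Lipschitz function on a Euclidean space. From each point there starts a unique Lipschitz curve $x(t)$, $t\ge0$, with $-\dot x(t)\in\partial\varphi(x(t))$ almost everywhere. Its speed is at most $L$, and the distance between two such curves is nonincreasing.

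By uniqueness, this flow commutes with every linear isometry that preserves $\varphi$.

An *algebra* will mean a subalgebra of $\mathbb C^{N\times N}$ that contains $I$ and is closed under $X\mapsto X^{\rm H}$. We use the following standard facts [6, Chapters I and III]. The commutant $\mathscr A'$ of an algebra satisfies $\mathscr A''=\mathscr A$. In a suitable orthonormal basis,
$$\mathscr A=\bigoplus_aI_{n_a}\otimes\mathbb C^{p_a\times p_a},\qquad \mathscr A'=\bigoplus_a\mathbb C^{n_a\times n_a}\otimes I_{p_a}. \tag{4}$$
We call $p_a$ the *size* and $n_a$ the *multiplicity* of summand $a$. If $\mathscr B\subset\mathscr A$, each size of $\mathscr A$ is a sum of sizes of summands of $\mathscr B$, and every summand of $\mathscr B$ occurs at least once. Consequently the *weight*
$$w(\mathscr A)=\sum_ap_a^{3/2}$$
satisfies $0<w(\mathscr B)\le w(\mathscr A)\le N^{3/2}$.

**Lemma 5.2.** Let $\mathscr A$ be as in (4), and let $Z_a$ be the identity of summand $a$. If $E\perp\mathscr A$ and $(I-Z_a)E(I-Z_a)=0$, then
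$$\sum_Y\|[E,Y]\|^2\ge\frac{n_a}{p_a}\|E\|^2,$$
where $Y$ runs over an orthonormal basis of $\mathscr A'$.

*Proof.* The sum does not depend on the basis, so use the matrices $p_b^{-1/2}e_{jk}\otimes I_{p_b}$. Then $\sum YY^{\rm H}=\sum Y^{\rm H}Y=\sum_b(n_b/p_b)Z_b$. Also $\sum Y^{\rm H}EY=0$, because $E\perp\mathscr A$. The sum therefore equals $\sum_b(n_b/p_b)(\|Z_bE\|^2+\|EZ_b\|^2)$. Keep the term $b=a$. ∎

The next lemma is a weighted form of the sweep argument in Cheeger inequalities (cf. [10]).

**Lemma 5.3.** Let $\{F_i\}$ and $\{G_i\}$ be Hermitian sets of orders $p$ and $p'$.

**(I)** If $Y\ne0$ is traceless and $\|\{[F_i,Y]\}\|\le g\|Y\|$, then some orthogonal projector $P$ of rank $r$, $1\le r\le p/2$, satisfies $\|\{[F_i,P]\}\|\le2rg$.

**(II)** If $Y\ne0$ and $\|\{F_iY-YG_i\}\|\le g\|Y\|$, then some partial isometry $V$ of rank $r\ge1$ satisfies $\|\{F_iV-VG_i\}\|\le2rg$.

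*Proof.* We use two inequalities. The first is the Hardy–Copson inequality [9, Theorem 331]:
$$\sum_l\Big(\sum_{j\ge l}\gamma_j\Big)^2\le4\sum_jj^2\gamma_j^2\qquad(\gamma_j\ge0). \tag{5}$$
For the second, let $Y$ be Hermitian with $Y=cI+\sum_j\gamma_jh_j(Y)$, where $\gamma_j\ge0$ and the functions $h_j$ are nondecreasing. Comparing entries in an eigenbasis of $Y$ gives, for every $F$,
$$\|[F,Y]\|^2\ge\sum_j\gamma_j^2\|[F,h_j(Y)]\|^2. \tag{6}$$

(I) Both $\|Y\|^2$ and $\|\{[F_i,Y]\}\|^2$ are additive over the Hermitian and skew-Hermitian parts of $Y$. So we may assume that $Y$ is Hermitian, with eigenvalues $y_1\ge\dots\ge y_p$. Put $\gamma_j=y_j-y_{j+1}$ and $r_j=\min(j,p-j)$, and let $P_j$ project onto the first $j$ eigenvectors. Applying (5) on both sides of the median gives
$$\|Y\|^2\le\|Y-y_{\lceil p/2\rceil}I\|^2\le4\sum_{j<p}r_j^2\gamma_j^2.$$
By (6), some $j<p$ has $\|\{[F_i,P_j]\}\|\le2r_jg$. Take $P=P_j$ or $I-P_j$.

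(II) The singular value decomposition gives $Y=\sum_j\gamma_jV_j$. Here $\gamma_j$ is the difference of the $j$th and $(j+1)$st largest singular values, and $V_j$ is the partial isometry formed from the first $j$ pairs of singular vectors. By (5), $\|Y\|^2\le4\sum j^2\gamma_j^2$. Apply (6) to $\operatorname{diag}(F_i,G_i)$ and $\left[\begin{smallmatrix}0&Y\\Y^{\rm H}&0\end{smallmatrix}\right]$. This gives $\sum_j\gamma_j^2\|\{F_iV_j-V_jG_i\}\|^2\le g^2\|Y\|^2$, and the claim follows. ∎

The last lemma is a standard perturbation fact [12].

**Lemma 5.4.** Fix a real diagonal matrix $\Lambda$. For real $\widehat\Lambda$ near $\Lambda$, there is a real $S=I+O(\|\widehat\Lambda-\Lambda\|)$ such that $S^{-1}XS$ commutes with $\Lambda$ whenever $X$ commutes with $\widehat\Lambda$.

*Proof.* Let $\Pi_j$ be the eigenprojectors of $\Lambda$, and $\widehat\Pi_j$ the Riesz projectors of the corresponding eigenvalue clusters of $\widehat\Lambda$. Put $S=\sum_j\widehat\Pi_j\Pi_j$. Then $\widehat\Pi_jS=S\Pi_j$, and $X$ commutes with each $\widehat\Pi_j$. ∎

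## 6 Proof

### 6.1 Proof of Theorem 2.1

We first prove a version for commutators. For a Hermitian set $\mathcal F$ of order $N$, define
$$\mathbf K(\mathcal F)Y=\{[F_i,Y]\}\quad(Y\in\mathbb C^{N\times N}),\qquad\varphi(\mathcal F)=\|\mathbf K(\mathcal F)\|_* .$$
The map $\mathbf K(\mathcal F)$ has rank at most $N^2$. Its squared Frobenius norm is $\sum_i(2N\|F_i\|^2-2(\operatorname{tr}F_i)^2)$. Hence $\varphi$ is a seminorm with Lipschitz constant at most $\sqrt2N^{3/2}$. It is invariant under simultaneous unitary similarity, complex conjugation, and a change of sign of any member.

Let $\mathcal F(t)$ be the flow of Lemma 5.1 on Hermitian sets, starting at $\mathcal F$. Let $\mathscr A(t)$ be the algebra generated by $\mathcal F(t)$, so that $\ker\mathbf K(\mathcal F(t))=\mathscr A(t)'$.

**Lemma 6.1.** For every $Y$, the norm $\|\mathbf K(\mathcal F(t))Y\|$ is nonincreasing in $t$. In particular, $\mathscr A(t)$ decreases.

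*Proof.* Let $Y$ be Hermitian. Then $e^{\mathrm isY}\mathcal F(t)e^{-\mathrm isY}$ is also a trajectory, so its distance from $\mathcal F(t)$ is nonincreasing in $t$. Divide by $|s|$ and let $s\to0$. For general $Y$, add the squared norms for the Hermitian and skew-Hermitian parts. ∎

**Lemma 6.2.** Let $\mathscr B\subset\mathscr A=\mathscr A(t_0)$ be an algebra, and let $\Pi$ be the orthogonal projection onto $\mathscr B'$. Suppose $c>0$ and $\|\mathbf K(\mathcal E)\Pi\|_*\ge c\|\mathcal E\|$ for all Hermitian sets $\mathcal E$ in $\mathscr A\cap\mathscr B^\perp$. Then $\mathscr A(t)$ lies in a unitary conjugate of $\mathscr B$ for all
$$t\ge t_0+\operatorname{dist}(\mathcal F(t_0),\mathscr B)/c.$$
Here $\operatorname{dist}(\mathcal F,\mathscr B)$ is the distance to the sets with all members in $\mathscr B$.

*Proof.* For $t\ge t_0$, let $\rho(t)$ be the minimum of $\operatorname{dist}(\mathcal F(t),U\mathscr BU^{\rm H})$ over unitary $U\in\mathscr A$. This is a Lipschitz function of $t$.

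Fix $t$ with $\rho(t)>0$. The hypothesis is invariant under these conjugations, so we may assume that $U=I$ is optimal. Write $\mathcal F(t)=\mathcal F^0+\mathcal E$, with $F_i^0\in\mathscr B$ and $E_i\in\mathscr A\cap\mathscr B^\perp$. We claim that
$$\varphi(\mathcal F(t))\ge\varphi(\mathcal F^0)+c\|\mathcal E\|. \tag{7}$$

The matrix $M=\sum_i[F_i^0,E_i]$ is skew-Hermitian and lies in $\mathscr A$. The derivative of $\|\mathcal F(t)-e^{sM}\mathcal F^0e^{-sM}\|^2$ at $s=0$ is $2\|M\|^2$. Optimality forces $M=0$. For $Y\in\mathscr B'$, the Jacobi identity then gives
$$\mathbf K(\mathcal F^0)^*\mathbf K(\mathcal E)Y=\sum_i[F_i^0,[E_i,Y]]=[M,Y]=0. \tag{8}$$

Let $Q_0$ and $Q_1$ be the partial isometries in the polar decompositions of $\mathbf K(\mathcal F^0)$ and $\mathbf K(\mathcal E)\Pi$. Their ranges are orthogonal by (8). Their initial spaces are orthogonal because $\mathbf K(\mathcal F^0)\Pi=0$. Thus $\|Q_0+Q_1\|_2\le1$, and by duality
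$$\varphi(\mathcal F(t))\ge\operatorname{Re}\langle Q_0+Q_1,\mathbf K(\mathcal F(t))\rangle=\varphi(\mathcal F^0)+\operatorname{Re}\langle Q_0,\mathbf K(\mathcal E)\rangle+\|\mathbf K(\mathcal E)\Pi\|_* .$$

Conjugation by a unitary $V\in\mathscr B'$ fixes $\mathbf K(\mathcal F^0)$, and hence $Q_0$. The middle term is therefore unchanged when $\mathcal E$ is replaced by $V\mathcal EV^{\rm H}$. The Haar average of $VE_iV^{\rm H}$ is the projection of $E_i$ onto $\mathscr B''=\mathscr B$, which is zero. So the middle term vanishes, and (7) follows.

The function $t'\mapsto\|\mathcal F(t')-\mathcal F^0\|$ dominates $\rho$ and agrees with it at $t$. For almost every $t$ with $\rho(t)>0$, the subgradient inequality and (7) now give
$$\dot\rho(t)=\frac{\langle\dot{\mathcal F}(t),\mathcal E\rangle}{\|\mathcal E\|}\le\frac{\varphi(\mathcal F^0)-\varphi(\mathcal F(t))}{\|\mathcal E\|}\le-c .$$
Hence $\rho$ reaches zero within the stated time. The conclusion persists afterwards by Lemma 6.1. ∎

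**Lemma 6.3.** If $\mathbf K(\mathcal F(t))$ has a singular value in $(0,g]$, then for some $\Delta\ge0.8$,
$$w\big(\mathscr A(t+2\sqrt2\,g\Delta)\big)\le w(\mathscr A(t))-\Delta .$$

*Proof.* Write $\mathscr A=\mathscr A(t)$ as in (4), and $F_i(t)=\bigoplus_aI_{n_a}\otimes F_i^a$. Then $\mathbf K(\mathcal F(t))$ is an orthogonal direct sum of copies of the maps $Y\mapsto\{F_i^aY-YF_i^b\}$. One of these has a singular value in $(0,g]$.

In each of two cases we construct $\mathscr B\subset\mathscr A$ and put $\Delta=w(\mathscr A)-w(\mathscr B)$. It suffices to show that $\Delta\ge0.8$ and that the waiting time in Lemma 6.2 is at most $2\sqrt2g\Delta$. The constant $c$ will come from Lemma 5.2, since the nuclear norm dominates the Frobenius norm.

**Case (1): $a=b$.** The singular vector is orthogonal to $I$. Take $P$ and $r$ from Lemma 5.3(I). Let $\mathscr B$ consist of the elements of $\mathscr A$ whose $a$th component commutes with $P$. Then $\operatorname{dist}(\mathcal F(t),\mathscr B)\le2rg\sqrt{n_a}$.

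Apply Lemma 5.2 to $\mathscr B$ and its new summand of size $r$ and multiplicity $n_a$. This gives $c=\sqrt{n_a/r}$, so the waiting time is at most $2r^{3/2}g$. Since $p_a\ge2r$,
$$\Delta=p_a^{3/2}-(p_a-r)^{3/2}-r^{3/2}\ge(2\sqrt2-2)r^{3/2}\ge0.8\,r^{3/2}.$$
As $2<0.8\cdot2\sqrt2$, this suffices.

**Case (2): $a\ne b$.** Take $V$ and $r$ from Lemma 5.3(II). Choose orthonormal bases in which $V=\left[\begin{smallmatrix}I_r&0\\0&0\end{smallmatrix}\right]$; some blocks may be empty. Omitting the index $i$,
$$F^aV-VF^b=\begin{bmatrix}F^a_{11}-F^b_{11}&-F^b_{12}\\F^a_{21}&0\end{bmatrix}.$$
Let $\mathscr B$ consist of the elements of $\mathscr A$ whose $a$th and $b$th components are block diagonal, with equal leading $r\times r$ blocks. Deleting the off-diagonal blocks and replacing $F^b_{11}$ by $F^a_{11}$ shows that
$$\operatorname{dist}(\mathcal F(t),\mathscr B)\le2rg\sqrt{2(n_a+n_b)}.$$

Apply Lemma 5.2 to the new summand of size $r$ and multiplicity $n_a+n_b$. This gives $c=\sqrt{(n_a+n_b)/r}$, so the waiting time is at most $2\sqrt2r^{3/2}g$. Finally,
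$$\Delta=\big(p_a^{3/2}-(p_a-r)^{3/2}\big)+\big(p_b^{3/2}-(p_b-r)^{3/2}\big)-r^{3/2}\ge r^{3/2}.\qquad∎$$

**Lemma 6.4.** Let $\eta>0$ and $T=\eta/(\sqrt2N^{3/2})$. Then $\|\mathcal F(T)-\mathcal F\|\le\eta$, and
$$\operatorname{dist}(Y,\mathscr A(T)')\le\frac{4N^3}{\eta}\|\mathbf K(\mathcal F)Y\|\qquad\text{for all }Y .$$

*Proof.* The first claim is the speed bound. Put $g=\eta/(4N^3)$, so that $T=2\sqrt2gN^{3/2}$.

Suppose $\mathbf K(\mathcal F(t))$ had a singular value in $(0,g]$ for every $t\le T$. Starting from $t_0=0$, Lemma 6.3 would give successive times with
$$0<w(\mathscr A(t_j))\le N^{3/2}(1-t_j/T).$$
Each $t_j$ would be less than $T$, so the process would never stop. This is impossible, since every step lowers the weight by at least $0.8$.

So at some time $t\le T$ there is no singular value in $(0,g]$. By Lemma 6.1,
$$\operatorname{dist}(Y,\mathscr A(T)')\le\operatorname{dist}(Y,\mathscr A(t)')\le g^{-1}\|\mathbf K(\mathcal F(t))Y\|\le g^{-1}\|\mathbf K(\mathcal F)Y\|.\qquad∎$$

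*Proof of Theorem 2.1.* (I) First let $\mathcal B=\{B_i\}$ be balanced. For real $Y$,
$$B_iY-Y^\top B_i=[B_i,Y^+]+(B_iY^-+Y^-B_i).$$
Symmetric and skew-symmetric matrices are orthogonal. Summed over $i$, the inner product of the two terms on the right therefore equals
$$\operatorname{tr}\Big(\sum_i(B_i^\top B_i+B_iB_i^\top)\,Y^-Y^+\Big).$$
This vanishes because $\mathcal B$ is balanced. Hence
$$\|\mathbf L(\mathcal B)Y\|^2=\sum_i\|[B_i,Y^+]\|^2+\sum_i\|B_iY^-+Y^-B_i\|^2. \tag{9}$$

Put $\Omega=\operatorname{diag}(1,-1)$, and form the Hermitian set of order $N=2q$
$$\mathcal F_{\mathcal B}=\{\Omega\otimes B_i^+,\ \mathrm i\,\Omega\otimes B_i^-\}_{i=1}^m .$$
It has norm $\sqrt2\|\mathcal B\|$. The sets of this form, for arbitrary real $B_i$, are exactly the common fixed points of three isometries:

- similarity by $\Omega\otimes I$;
- similarity by $J\otimes I$, followed by negation of all members;
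- complex conjugation, followed by negation of the second member of each pair.

All three preserve $\varphi$, so the flow preserves this form. Zero members remain zero, by invariance under changes of sign.

Apply Lemma 6.4 with $\sqrt2\eta$ in place of $\eta$. The flow ends at $\mathcal F_{\widehat{\mathcal B}}$ for a real set $\widehat{\mathcal B}$ with $\|\widehat{\mathcal B}-\mathcal B\|\le\eta$, and symmetric members stay symmetric.

Given a real $Y$, put $\widetilde Y=I_2\otimes Y^++J\otimes Y^-$. By (9), $\|\mathbf K(\mathcal F_{\mathcal B})\widetilde Y\|=\sqrt2\|\mathbf L(\mathcal B)Y\|$. Thus some $W=[W_{jk}]_{j,k=1}^2$ commutes with $\mathcal F_{\widehat{\mathcal B}}$ and satisfies
$$\|\widetilde Y-W\|\le32q^3\eta^{-1}\|\mathbf L(\mathcal B)Y\|.$$
The blocks $W_{11},W_{22}$ commute with all $\widehat B_i^\pm$, and $W_{12},W_{21}$ anticommute with them. Both properties survive taking real parts and transposes. Therefore
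$$\widehat Y=\tfrac12\big(\operatorname{Re}(W_{11}+W_{22})\big)^++\tfrac12\big(\operatorname{Re}(W_{12}+W_{21})\big)^-$$
lies in $\mathscr N(\widehat{\mathcal B})$, and $\sqrt2\|Y-\widehat Y\|\le\|\widetilde Y-W\|$. Since $32/\sqrt2<23$, this proves (I) for balanced sets.

In general, apply this to $B_i=S^\top D_iS$ with tolerance $\eta/\|S^{-1}\|_2^2$. Put $\widehat D_i=S^{-\top}\widehat B_iS^{-1}$, so that $\|\widehat{\mathcal D}-\mathcal D\|\le\eta$. For $Y=S^{-1}XS$ we have $\mathbf L(\mathcal B)Y=S^\top(\mathbf L(\mathcal D)X)S$. Also $S\widehat YS^{-1}\in\mathscr N(\widehat{\mathcal D})$, and
$$\|X-S\widehat YS^{-1}\|\le\kappa\cdot\frac{23q^3\|S^{-1}\|_2^2}{\eta}\cdot\|S\|_2^2\,\|\mathbf L(\mathcal D)X\|.$$
This is (2).

(II) The lower bound follows from (1). If $\eta>\beta\sigma_k$, then by (2) the orthogonal projection onto $\mathscr N(\widehat{\mathcal D})$ is injective on the span of the first $k$ right singular vectors. Hence $d_k\le\eta$. ∎

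### 6.2 Proof of Theorem 2.2

Let $\Psi(M)=\frac12\sum_i(D_i^\top MD_i+D_iMD_i^\top)$. This map preserves the semidefinite order, and $\Psi(I)\preceq\nu^2I$. For $\varepsilon>0$, the map $H\mapsto\Psi(H^{-1})+\varepsilon I$ sends the compact convex set
$$\{H=H^\top:\ \varepsilon I\preceq H\preceq(\nu^2/\varepsilon+\varepsilon)I\}$$
into itself. By Brouwer's theorem it has a fixed point $H$.

For a real unit vector $z$, the Cauchy–Schwarz inequality gives
$$\mu^2\le\sum_i(z^\top D_iz)^2\le(z^\top Hz)\big(z^\top\Psi(H^{-1})z\big)\le(z^\top Hz)^2 .$$
Hence $H\succeq\mu I$, and then $H\preceq(\nu^2/\mu+\varepsilon)I$.

A limit point as $\varepsilon\to0$ satisfies $H=\Psi(H^{-1})$ and $\mu I\preceq H\preceq(\nu^2/\mu)I$. Put $S=H^{-1/2}$ and $B_i=SD_iS$. Then $\frac12\sum_i(B_i^\top B_i+B_iB_i^\top)=S\Psi(H^{-1})S=I$, and $\operatorname{cond}(S)\le\nu/\mu$. ∎

### 6.3 Proof of Theorem 2.3

Put $\chi=\operatorname{cond}(Z)$ and $X=\sum_j(j-\frac{\ell+1}2)P_j$. Then $X\in\mathscr N(\{Z\Phi_iZ^\top\})$ and $\|X\|_2\le\ell\chi/2$. By (1) and (2), some $\widehat X\in\mathscr N(\widehat{\mathcal D})$ satisfies $\|\widehat X-X\|\le\theta/(4\chi^2)$.

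Consider the circles of radius $1/2$ about the eigenvalues of $X$. On them, the resolvents of $X$ and $\widehat X$ have spectral norms at most $2\chi$ and $4\chi$. By the resolvent identity, the corresponding Riesz projectors of $\widehat X$ satisfy $\|\widehat P_j-P_j\|_2\le\theta<1$. They therefore have ranks $p_j$ and sum to $I$.

Each $\widehat P_j$ is a real polynomial in $\widehat X$, so it lies in $\mathscr N(\widehat{\mathcal D})$. For $j\ne k$, this gives $\widehat P_j^\top\widehat D_i\widehat P_k=\widehat D_i\widehat P_j\widehat P_k=0$. Take bases of the ranges of the $\widehat P_j$ as the columns of $\widehat Z^{-\top}$. Then $\widehat Z$ is the required diagonalizer. ∎

### 6.4 Proof of Theorem 2.4

Write $\mathbf L=\mathbf L(\mathcal D)$, extended linearly to complex matrices. Note that $d_2\le\|\mathcal D\|=1$. In the exact theory over $\mathbb C$, a nonscalar solution yields either an idempotent or a square-zero solution (cf. [5] for tensor centroids). We make this alternative quantitative, starting with the square-zero case.

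**Lemma 6.5.** Let $Y$ be real with $\|Y\|_2=1$, and let $\zeta>0$. If $\|Y^2\|_2\le\zeta$ and $\|\mathbf LY\|\le\zeta$, then $d_2\le10\,\zeta^{1/(q+1)}$.

*Proof.* Put $h=\zeta^{1/(q+1)}$. We may assume $h\le1/2$. Let $1=s_1\ge\dots\ge s_q\ge s_{q+1}=0$ be the singular values of $Y$, and $U_j\Sigma_jV_j^\top$ its singular value decomposition truncated after $j$ terms.

Let $r$ be the first index with $s_{r+1}\le hs_r$. For $j\le r$ we have $s_j\ge h^{j-1}$ and $\|\Sigma_jV_j^\top U_j\Sigma_j\|_2\le\|Y^2\|_2$. Hence
$$\|V_j^\top U_j\|_2\le\zeta/s_j^2\le h^{q+3-2j}.$$
For $j=\lfloor q/2\rfloor+1$, the left side equals $1$ because the ranges intersect, while the right side is at most $h$. Thus $r\le q/2$, and $\zeta/s_r^2\le h$.

Put $G=(I-V_rV_r^\top)U_r\Sigma_rV_r^\top$. Then $G^2=0$, the rank of $G$ is $r$, and its nonzero singular values are at least $s_r/2$. Moreover,
$$\|G-Y\|_2\le s_{r+1}+\zeta/s_r\le2hs_r,$$
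so $\|\mathbf LG\|\le5hs_r$ by (1).

In a suitable orthonormal basis, with blocks of sizes $r,q-2r,r$, the only nonzero block of $G$ is a positive diagonal matrix $\Sigma$ in position $(1,3)$. For $D=[D_{jk}]$,
$$DG-G^\top D=\begin{bmatrix}0&0&D_{11}\Sigma\\0&0&D_{21}\Sigma\\-\Sigma D_{11}&-\Sigma D_{12}&D_{31}\Sigma-\Sigma D_{13}\end{bmatrix}.$$
In each member of $\mathcal D$, replace $D_{11},D_{12},D_{21}$ by zero and $D_{31}$ by $\Sigma D_{13}\Sigma^{-1}$. This makes $G$ an exact solution, at a cost of at most $\|\Sigma^{-1}\|_2\|\mathbf LG\|\le10h$. ∎

*Proof of Theorem 2.4.* We may assume $0<\sigma_2<1$. Choose a real traceless $X$ with $\|X\|=1$ and $\|\mathbf LX\|=\sigma_2$. Put
$$\theta=\sigma_2^{1/(4q+5)},\qquad g=\theta^{q+1},\qquad M=\frac1{100g^2},$$
so that $\sigma_2=g^4\theta$. The resolvent $R=R(z)=(zI-X)^{-1}$ satisfies
$$\mathbf LR=R^\top(\mathbf LX)R. \tag{10}$$

Let $\mathcal Z$ consist of the eigenvalues of $X$ and the zeros of the nonzero entries of $\operatorname{adj}(zI-X)$. This set has at most $q^3$ points and is closed under conjugation. Call a vertical or horizontal line *good* if its distance from $\mathcal Z$ is at least $g/(4q^3)$. For a horizontal line, require also $|\operatorname{Im}z|\ge g$. The points of $\mathcal Z$ exclude positions of total length at most $g/2$ in each direction.

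Fix an eigenvalue $\lambda$ with $\operatorname{Im}\lambda\ge0$. Choose good vertical lines on both sides of $\lambda$, at distances in $[g,2g]$. If $\operatorname{Im}\lambda\ge3g$, choose good horizontal lines in the same way. Otherwise choose good lines $\operatorname{Im}z=\pm y$ with $y\in[4g,5g]$. The four lines bound a rectangle around $\lambda$, with perimeter at most $28g$ and diameter at most $11g$.

We claim that on every good line,
$$\|R^2\|,\ \|R\bar R\|\le8q^4g^{-1}\|R\|. \tag{11}$$
Each nonzero entry $f$ of $R$ has at most $2q$ zeros and poles, all in $\mathcal Z$. So $|f'/f|\le8q^4/g$, and $R^2=-R'$ gives the first bound.

For nonreal $z$ we have $R\bar R=-\operatorname{Im}R/\operatorname{Im}z$. This gives the second bound on horizontal lines. On a vertical line, $f$ is real at the real point, and its argument changes at rate at most $8q^4/g$. Hence $|\operatorname{Im}f|\le8q^4g^{-1}|f|\,|\operatorname{Im}z|$, which proves (11).

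**Case (1): $\|R\|\ge M$ somewhere on the four lines.** Since $R\to0$ at infinity, $\|R\|=M$ at some point of these lines. There, one of $\operatorname{Re}R$ and $\operatorname{Im}R$ has spectral norm at least $M/\sqrt{2q}$. Normalize it to a matrix $Y$ with $\|Y\|_2=1$. By (11) and (10),
$$\|Y^2\|_2\le\frac{16q^5}{gM}=1600q^5g,\qquad\|\mathbf LY\|\le\sqrt{2q}\,M\sigma_2\le1600q^5g .$$
Since $1600q^5\le40^{q+1}$ for $q\ge2$, Lemma 6.5 gives $d_2\le400\theta$.

**Case (2): $\|R\|<M$ on the four lines.** Let $P\ne0$ be the Riesz projector of the rectangle. Integrating over its boundary and using (10),
$$\|P\|\le5gM,\qquad\|\mathbf LP\|\le5gM^2\sigma_2,\qquad\|(X-\lambda I)P\|\le55g^2M<1 .$$
As $X$ is traceless, $\|X-\lambda I\|\ge1$. So $P\ne I$.

If the rectangle is symmetric about the real axis, then $P$ is real, and we put $W=2P-I$. Otherwise $P\bar P=0$. In that case put $W=2(P+\bar P)-I$ if $P+\bar P\ne I$, and $W=\mathrm i(P-\bar P)$ if $P+\bar P=I$. In all cases $W$ is real and nonscalar, with
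$$W^2=\pm I,\qquad\|W\|_2\le5\|P\|,\qquad\|\mathbf LW\|\le4\|\mathbf LP\|.$$

The matrices $\widehat D_i=D_i-\frac12(D_iW-W^\top D_i)W^{-1}$ satisfy $\widehat D_iW=W^\top\widehat D_i$. Hence $d_2\le250g^2M^3\sigma_2\le\theta$. ∎

### 6.5 Proof of Theorem 2.5

The constants in $O(\cdot)$ depend only on $n$. Both families are bounded, and $D_1$ alone gives the stated semidefinite inequality. In each part, let $\|\widehat{\mathcal D}-\mathcal D_s\|=\epsilon\le c_ns$, with $c_n$ sufficiently small.

**(I)** In Example 2, take $X=\operatorname{diag}(e_{12},se_{12},\dots,s^{n-1}e_{12})$. It is traceless, has norm at least one, and solves the equations for $D_1,D_2,D_3$. Its residual for $D_4$ has norm $\sqrt2s^n$. Hence $\sigma_2\le\sqrt2s^n$.

Now let $X\in\mathscr N(\widehat{\mathcal D})$. It commutes with
$$\widehat D_1^{-1}\widehat D_2=\operatorname{diag}(I_2,2I_2,\dots,nI_2)+O(\epsilon).$$
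By Lemma 5.4, after a congruence by $I+O(\epsilon)$ we may assume $X=\operatorname{diag}(X_1,\dots,X_n)$.

The last diagonal blocks of $\widehat D_1,\widehat D_3,\widehat D_4$ are within $O(\epsilon)$ of $J,e_{22},se_{11}$. So they are three linearly independent solutions $F$ of $FX_n=X_n^\top F$. For a nonscalar $2\times2$ matrix $X_n$, the solution space has dimension two. Thus $X_n$ is scalar.

Each superdiagonal block $B$ of $\widehat D_3$ is nonsingular and satisfies $BX_{j+1}=X_j^\top B$. Hence $X$ is scalar, and $d_2\ge c_ns$.

**(II)** In Example 3, any values of $a_1,a_2,a_3$ extend to a solution of all equations in (3) but the last. The last has residual $s_na_3$. Let $Y$ be block diagonal, with $Y_x=xe_{12}$ for each unknown $x$, and $Y_f=xe_{13}+ye_{23}$ for each equation $f:z=\xi x+\xi'y$. Then $X=\operatorname{diag}(Y,Y^\top)$ is traceless, and
$$\|\mathbf L(\mathcal D_s)X\|=\|[A,Y]\|=|s_na_3|\le s^{2^n}\|X\|.$$
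These matrices and $I$ span a space of dimension four. Hence $\sigma_4\le s^{2^n}$.

Suppose now that $\dim\mathscr N(\widehat{\mathcal D})\ge4$. We derive a contradiction in three steps.

*Step 1: reduction to block diagonal solutions.* Each $X\in\mathscr N(\widehat{\mathcal D})$ also solves the equation for $\widehat D_1^\top$. It therefore commutes with
$$(\widehat D_1+\widehat D_1^\top)^{-1}\widehat D_2=\operatorname{diag}(\Lambda,0)+O(\epsilon).$$
By Lemma 5.4, after one congruence by $I+O(\epsilon)$, every solution has the form $\operatorname{diag}(Y,Y')$ with $Y$ block diagonal.

The lower left blocks $G_1=I+O(\epsilon)$ and $G_3=A+O(\epsilon)$ of $\widehat D_1$ and $\widehat D_3$ satisfy $G_iY=Y'^\top G_i$. Thus $Y$ determines $Y'$ and commutes with $\widehat A=G_1^{-1}G_3=A+O(\epsilon)$. These matrices $Y$ form a space $\mathscr Y$ of dimension at least four that contains $I$. Regard each unknown $x$ as the linear functional $Y\mapsto(Y_x)_{12}$ on $\mathscr Y$.

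*Step 2: the functionals satisfy a perturbation of (3).* Fix an equation $f:z=\xi x+\xi'y$ and a matrix $Y\in\mathscr Y$. Subtract a multiple of $I$ so that $(Y_x)_{22}=0$. Let $\rho$ be the norm of $\operatorname{diag}(Y_x,Y_y,Y_z,Y_f)$. Because $Y$ is block diagonal, $[\widehat A,Y]=0$ gives, for $v\in\{x,y,z\}$,
$$[e_{12},Y_v]=O(\epsilon\rho),\qquad A_{vf}Y_f-Y_vA_{vf}=O(\epsilon\rho).$$

The first relation says that $Y_v=\gamma_vI+ve_{12}+O(\epsilon\rho)$, where $\gamma_v=(Y_v)_{22}$. The bottom row of the second says that the third row of $Y_f$ is $(0,0,\gamma_v)+O(\epsilon\rho)$. As $\gamma_x=0$, all three $\gamma_v$ are $O(\epsilon\rho)$. The top rows now give
$$Y_f=xe_{13}+ye_{23}+O(\epsilon\rho),\qquad z=\xi x+\xi'y+O(\epsilon\rho).$$
Therefore
$$\rho=O(|x|+|y|),\qquad|z-\xi x-\xi'y|\le O(\epsilon)(|x|+|y|). \tag{12}$$

This holds throughout $\mathscr Y$. So $z-\xi x-\xi'y$ factors through $(x,y)$ with norm $O(\epsilon)$. In other words, the functionals satisfy (3) exactly, once the two coefficients in each equation are changed by $O(\epsilon)$.

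If $a_1,a_2,a_3$ vanish at $Y$, then all the functionals vanish at $Y$. By (12), the four blocks attached to each equation are then the same scalar. The system (3) is connected, so $Y$ is scalar. Since $\dim\mathscr Y\ge4$, the functionals $a_1,a_2,a_3$ are linearly independent.

*Step 3: a coefficient that cannot vanish.* Expand all the functionals in $a_1,a_2,a_3$. The coefficients equal to $\pm1$ in (3) remain nonzero after the perturbation. Also $b_2$ and $u_j$ have no $a_3$-term, and $w_j$ has no $a_2$-term.

We show by induction that $w_j$ has a nonzero $a_3$-term. For $w_0$, the coefficient is $s+O(\epsilon)\ne0$. Assume the claim for $w_j$.

- In the equation expressing $u_j$ through $w_j$ and $b_1$, the $a_3$-terms must cancel. So the coefficient of $b_1$ is nonzero, and $u_j$ has a nonzero $a_2$-term.
- The equation for $v_j$ shows that $v_j$ has a nonzero $a_3$-term.
- In the equation expressing $w_{j+1}$ through $u_j$ and $v_j$, the $a_2$-terms must cancel. So the coefficient of $v_j$ is nonzero, and $w_{j+1}$ has a nonzero $a_3$-term.

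Thus $w_n$ has a nonzero $a_3$-term. But the last equation of (3) puts $w_n$ in the span of $a_1$ and $a_2$. This contradiction proves $d_4\ge c_ns$. ∎
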